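# Blocked Diffusion Quasi-Monte Carlo: A Sharp Barrier for I.I.D. Blocks and a Row Order That Escapes It

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Yu (2026) prove an $O(N^{-1+\varepsilon})$ root-mean-square error (RMSE) for scrambled nets transported by a discretized diffusion flow. Their largest experiment exceeds the dimension of the available Sobol' generator, so it concatenates independently scrambled blocks. We determine how far the rate extends to such designs. We work in fixed dimension, with a smooth bounded vector field, invertible Euler steps and a smooth integrand of growth $e^{o(|x|^2)}$. For importance sampling, the target is smooth and its tails are essentially no heavier than the prior's.

We prove two lower bounds for every integrand outside one hyperplane. If the Sobol' blocks keep their natural row order, the RMSE does not tend to zero. If the blocks are i.i.d. outputs of *any* generator with uniformly distributed rows, the $L^p$ error of the sample average is at least $cN^{-1/p}$ for $0<p\le2$. No such generator therefore beats the Monte Carlo RMSE rate. A random linear row order attains the bound for $1<p\le 2$.

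Distinct deterministic row orders remove the obstruction. We reorder $K$ copies of an $s$-dimensional Sobol' sequence so that, side by side, they form a digital $(t,Ks)$-sequence with $t=O(Ks\log^2(Ks))$. This restores the asymptotic $O(N^{-1+\varepsilon})$ RMSE.

## 1 Introduction

Many computations with generative models come down to an expectation
$$
\mu=\int_{\mathbb R^d}f(x)\,\pi(x)\,dx .
$$
Monte Carlo (MC) estimates it with RMSE of order $N^{-1/2}$. Randomized quasi-Monte Carlo (RQMC) can do better when a regular map carries the unit cube to the target. Rates of $O(N^{-1+\varepsilon})$ are known for autoregressive flows (S. Liu 2024), flow matching (Zeng and Chen 2026) and the Euler-discretized probability flow of a diffusion model (Chen and Yu 2026).

These theorems need a scrambled net in all $d$ coordinates, and diffusion latents outgrow the standard tables. Chen and Yu have $d=40{,}960$ and a generator limited to $21{,}201$ dimensions. They call it twice, scramble the two outputs independently and concatenate them. They observe substantial variance reductions at $N=256$, note that interactions between blocks are not stratified, and claim no rate for this design.

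Concatenation has a long history. Latin supercube sampling (Owen 1998) shuffles the rows of each block uniformly at random, which leaves the interactions between blocks at the MC level. Padded designs in computer graphics also shuffle rows, because unshuffled blocks are known to be correlated (Kollig and Keller 2002; Burley 2020). These works analyze particular designs. We ask about all of them: *can repeated calls to one lower-dimensional generator retain the diffusion RQMC rate?*

Our lower bounds depend on a single number, the *diagonal defect* $\Delta$. It is the change in the integral when the second block of inputs is replaced by a copy of the first.

**Contributions.** We treat general integrands first and then verify the hypotheses for diffusion transports under Assumption 5.1. All constants may depend on the dimension, the integrand and the transport.

1. If $\Delta\ne0$, every design with i.i.d. blocks and uniform rows has $L^p$ error at least $cN^{-1/p}$ for $0<p\le2$. The constant does not depend on the generator (Theorem 4.3). A random linear row order attains this order for $1<p\le2$, and for some smaller $p$ under importance sampling with lighter tails (Theorem 4.7).
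2. For Sobol' blocks in their natural order, the mean squared error decreases to an explicit limit. The limit is positive if $\Delta\neq0$ (Theorem 4.6).
3. Explicit row orders turn any number of copies of a Sobol' sequence, with any admissible direction numbers, into one digital sequence. Its quality parameter is optimal up to a factor of order $\log^2(Ks)$ (Theorem 3.1).
4. For each admissible diffusion model, $\Delta\ne0$ for all $f$ outside one hyperplane (Proposition 5.5). It is nonzero for the transport-only estimator in the Gaussian-mixture benchmark of Chen and Yu, taken with the exact score (Section 6).

To our knowledge, the generator-independent lower bound and the reordering theorem are new. The former adapts the comparison of trace and rank behind the bounds of Welch (1974) and Alon (2009). The latter builds on the Pascal matrices of Faure (1982), the coprimality argument of Niederreiter (1992), and linear reordering of indices (Faure and Tezuka 2002).

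The closest construction is that of Ahmed et al. (2025). They use Pascal matrices over binary extension fields to assemble two $(0,2)$-sequences into a base-4 $(0,4)$-sequence, and so on. Bonneel, Coeurjolly and Ostromoukhov (2026) connect Pascal matrices with Sobol' sequences built from specially chosen polynomials. Our additional step uses the Frobenius identity to handle a given Sobol' sequence of any dimension.

**Organization.** Section 2 recalls digital nets, scrambling and diffusion transport. Section 3 defines the blocked designs and proves the reordering theorem. Section 4 gives the error analysis, and Section 5 verifies its hypotheses for diffusion transport. Section 6 contains examples, and Section 7 concludes.

## 2 Background

### 2.1 Digital nets and Sobol' sequences

Let $\vec n$ be the column of binary digits of $n\in\mathbb N_0$, least significant first. Matrices $C_1,\dots,C_D$ over $\mathbb F_2$ generate points whose $j$th coordinate has binary digits $C_j\vec n$. The first $N=2^m$ points involve only the first $m$ columns.

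Write $|\ell|=\sum_j\ell_j$ for $\ell\in\mathbb N_0^D$. The points form a *digital $(t,m,D)$-net* if, whenever $|\ell|\le m-t$, the first $\ell_j$ rows of the matrices $C_j$, cut to $m$ columns, are jointly linearly independent. A *digital $(t,D)$-sequence* has this property for every $m\ge t$.

The $s$-dimensional sequence of Sobol' (1967) uses $P_1(X)=X$ and the first $s-1$ primitive binary polynomials $P_2,\dots,P_s$, ordered by degree. Their degrees satisfy $e_j=O(\log(s+1))$. Each $C_j$ is upper triangular with unit diagonal.

Let $\mathbf c_{j,r}$, $r\ge1$, be row $r$ of $C_j$, and let $S$ be the left shift on sequences. Read one digit at a time, the recurrence for the direction numbers says that
$$
P_j(S)\,\mathbf c_{j,r}=\mathbf c_{j,r-e_j},\qquad \mathbf c_{j,r}:=0\ \text{ for } r\le0. \tag{1}
$$
This holds for every admissible choice of initial direction numbers. The result is a digital $(t_\star,s)$-sequence with $t_\star=\sum_j(e_j-1)$.

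### 2.2 Variance under scrambling

For $h\in L^2((0,1)^D)$ and points $u_1,\dots,u_N$, put
$$
I(h)=\int h(u)\,du,\qquad \mathcal E_N=\frac1N\sum_{i=1}^Nh(u_i)-I(h).
$$
Let $\widehat h(\omega)$, $\omega\in\mathbb N_0^D$, be the Walsh coefficients of $h$. Let $L_\ell$ be the set of $\omega$ for which each $\omega_j$ has exactly $\ell_j$ binary digits, where $0$ has none. Then $2^{|\ell|-D}\le|L_\ell|\le2^{|\ell|}$. For $\Lambda\subseteq\mathbb N_0^D$, define
$$
\sigma_\ell^2=\sum_{\omega\in L_\ell}\widehat h(\omega)^2,\qquad
V(\Lambda)=\sum_{\ell\ne0}\sigma_\ell^2\,\frac{|\Lambda\cap L_\ell|}{|L_\ell|}.
$$
The *dual* of a digital point set of size $2^m$ is
$$
\Lambda=\Big\{\omega:\ \sum_j\vec\omega_j^{\top}C_j=0\text{ in }\mathbb F_2^m\Big\}.
$$
It is a vector space under digitwise addition $\oplus$. The net property says that it misses $L_\ell$ whenever $0<|\ell|\le m-t$.

By *scrambling* we mean either nested uniform scrambling or the linear scrambling of Matoušek (1998) with a digital shift. It is applied independently in each coordinate and to infinite precision. Both versions give the same law to each pair of points.

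**Theorem 2.1** (Owen 1997; Dick and Pillichshammer 2010, Chapter 13). *For arbitrary generating matrices with dual $\Lambda$, each scrambled point is uniform and $\mathbb E\,\mathcal E_N^2=V(\Lambda)$.*

### 2.3 Diffusion transport and importance sampling

Let $G=\Phi^{-1}$ act componentwise, and let $\phi_d$ be the standard normal density. Let $\widetilde\tau$ be the composition of finitely many Euler steps $x\mapsto x-\eta v_i(x)$, where $v_i$ is the probability-flow field at the $i$th time point. Chen and Yu consider $h=g\circ G$ with either of the latent integrands
$$
g_{\rm IS}(z)=\frac{f(\widetilde\tau(z))\,\pi(\widetilde\tau(z))\,|\det J_{\widetilde\tau}(z)|}{\phi_d(z)},
\qquad g_{\rm tr}(z)=f(\widetilde\tau(z)). \tag{2}
$$
For importance sampling (IS) with a diffeomorphic $\widetilde\tau$, we have $I(h)=\mu$. For the transport-only integrand, $I(h)$ is the mean of $f$ under the model. Errors are always measured from $I(h)$, so our lower bounds do not come from model bias.

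## 3 Blocked designs for RQMC with diffusion probability flow

### 3.1 Block generators and the diagonal defect

Fix a block size $s<d$, and put $K=\lceil d/s\rceil$ and $D=Ks$. We regard $h$ as a function $h(x^1,\dots,x^K)$ of $K$ blocks in $(0,1)^s$ that ignores its last $D-d$ coordinates.

A *block generator* is any probability law on $N\times s$ arrays under which every row is uniform on $(0,1)^s$. The dependence between rows is unrestricted. Scrambled nets, randomly shifted lattices and Latin hypercubes all qualify, with or without an independent shuffle of the rows.

Given independent outputs $X^1,\dots,X^K$ of block generators, the blocked design has points $u_i=(X_i^1,\dots,X_i^K)$. Its sample average is unbiased.

For independent uniform $U^1,\dots,U^K\in(0,1)^s$, the *diagonal defect* is
$$
\Delta(h)=\mathbb E\,h(U^1,U^1,U^3,\dots,U^K)-I(h). \tag{3}
$$
Any other pair of blocks could be used in place of the first two.

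### 3.2 Three row orders for Sobol' blocks

Let $N=2^m$. In row $n\in\{0,\dots,N-1\}$ of block $k$, place the Sobol' point whose index has digits $A_k\vec n$. Then scramble the blocks independently. Block $k$ has generating matrices $C_jA_k$. We compare three choices of $A_k$.

**Aligned order.** Every $A_k$ is the identity. This is the design as Chen and Yu describe it, since they mention no reordering. Listing all blocks in Gray-code order gives the same set of points.

**Random linear order.** The $A_k$ are independent and uniform on $\mathrm{GL}_m(\mathbb F_2)$, and independent of the scrambles. The blocks remain i.i.d.

**Pascal order.** Let $R$ be the least power of two satisfying
$$
R>\max_je_j,\qquad 2^{R/2}\ge K.
$$
Choose $\theta_1,\dots,\theta_K\in\mathbb F_{2^R}$ in distinct additive cosets of the subfield $\mathbb F_{2^{R/2}}$. There are $2^{R/2}$ such cosets.

Fix a linear bijection $\mathbb F_2^R\to\mathbb F_{2^R}$. Cutting a binary row into words of $R$ bits identifies it with a sequence $y=(y_0,y_1,\dots)$ over $\mathbb F_{2^R}$. Define
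$$
(\mathcal B_\theta y)_n=\sum_{i=0}^n\binom ni\theta^{\,n-i}y_i, \tag{4}
$$
and let $A_k$ be the infinite binary matrix with $yA_k=\mathcal B_{\theta_k}y$.

Each output word in (4) is the corresponding input word plus a linear function of earlier words. Hence $A_k$ is upper triangular with unit diagonal. It follows that $\vec n\mapsto A_k\vec n$ permutes $\{0,\dots,2^m-1\}$ for every $m$ at once.

### 3.3 The Pascal order gives a digital sequence

**Theorem 3.1** (Reordering copies of a Sobol' sequence). *For the Pascal order, the $D=Ks$ matrices $C_jA_k$ generate a digital $(t,D)$-sequence in base 2 with*
$$
t=K\sum_{j=1}^s(Re_j-1)=O(D\log^2D).
$$

*Proof.* Let $\mathsf S=S^R$ be the shift by one word.

**Step 1: recurrences for the rows.** Let $r\le\nu Re_j$. By (1), the operator $P_j(S)^{\nu R}$ annihilates $\mathbf c_{j,r}$. Since $R$ is a power of two, the Frobenius identity gives $P_j(S)^R=P_j(\mathsf S)$. Thus $P_j(\mathsf S)^\nu\mathbf c_{j,r}=0$.

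Formula (4) can be written as $(\mathcal B_\theta y)_n=((\mathsf S+\theta)^ny)_0$. Therefore $\mathsf S\mathcal B_\theta=\mathcal B_\theta(\mathsf S+\theta)$, or equivalently $(\mathsf S-\theta)\mathcal B_\theta=\mathcal B_\theta\mathsf S$. Setting $P_{k,j}(X)=P_j(X-\theta_k)$, we obtain
$$
P_{k,j}(\mathsf S)^\nu(\mathbf c_{j,r}A_k)=0\qquad(r\le\nu Re_j). \tag{5}
$$

**Step 2: the polynomials $P_{k,j}$ are pairwise coprime.** For fixed $k$, this holds because the $P_j$ are distinct and irreducible.

Suppose that $P_{k,j}$ and $P_{k',j'}$ share a root, with $k\ne k'$. Then $\theta_k-\theta_{k'}$ is the difference of a root of $P_{j'}$ and a root of $P_j$. It therefore lies in $\mathbb F_{2^L}$, where $L=\operatorname{lcm}(e_j,e_{j'})$.

The power of two $R$ divides neither $e_j$ nor $e_{j'}$, so $\gcd(L,R)$ divides $R/2$. Consequently
$$
\theta_k-\theta_{k'}\in\mathbb F_{2^L}\cap\mathbb F_{2^R}\subseteq\mathbb F_{2^{R/2}},
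$$
which contradicts the choice of cosets.

**Step 3: linear independence.** Let $\sum_{k,j}\ell_{k,j}\le m-t$. Let $y^{k,j}$ be a binary linear combination of the first $\ell_{k,j}$ rows of $C_jA_k$. Suppose that the first $m$ bits of $y=\sum_{k,j}y^{k,j}$ vanish.

Put $\nu_{k,j}=\lceil\ell_{k,j}/(Re_j)\rceil$. By (5), the monic polynomial $P=\prod_{k,j}P_{k,j}^{\nu_{k,j}}$ satisfies $P(\mathsf S)y=0$. Moreover,
$$
R\deg P=\sum_{k,j}Re_j\nu_{k,j}\le\sum_{k,j}(\ell_{k,j}+Re_j-1)\le m.
$$
So $y$ obeys a recurrence of order $\deg P$, and its first $\deg P$ words vanish. Hence $y=0$.

The kernels of pairwise coprime polynomials in one operator form a direct sum. By Step 2, every $y^{k,j}$ is therefore zero. The rows of each unit triangular matrix $C_jA_k$ are independent, so all the combinations were trivial.

Finally, $R\le\max(2\max_je_j,\,4\log_2K)=O(\log D)$, which gives the order of $t$. ∎

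**Remark 3.2.** Every $(t,D)$-sequence in base 2 has $t\ge D/2-\log_2((D+3)/2)$, by a bound of Niederreiter and Xing (see Owen 2026, Section 3.2). No construction can thus improve on Theorem 3.1 by more than a factor $O(\log^2D)$ in $t$.

## 4 Convergence analysis for general integrands with blocked designs

### 4.1 Assumptions

The first assumption is used for the lower bounds and the second for the upper bounds.

**Assumption 4.1** (Separated expansion). There are real functions $\psi_{n,k}\in L^2((0,1)^s)$ such that, at every point,
$$
h(x^1,\dots,x^K)-I(h)=\sum_{n\ge1}\prod_{k=1}^K\psi_{n,k}(x^k), \tag{6}
$$
and the numbers $w_n=\prod_k\|\psi_{n,k}\|_2$ are summable. There is also an integrable $W\ge0$ with $|h-I(h)|\le\sum_kW(x^k)$ everywhere.

**Assumption 4.2** (Walsh decay). There is $\kappa\ge1$ such that $\sigma_\ell\le C_\beta2^{-\beta|\ell|}$ for every $\beta\in(0,\kappa-\frac12)$.

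Under Assumption 4.1, the defect (3) is finite.

### 4.2 Main lower bound

We view the error as a kernel whose two arguments are entire blocks. Up to a small remainder, this kernel has rank $O(N)$. If the two blocks have the same law, its trace is $\Delta(h)$. A kernel of that rank and trace has $L^2$ norm at least of order $N^{-1/2}$.

**Theorem 4.3** (Barrier for identically distributed blocks). *Let Assumption 4.1 hold and let $\Delta(h)\neq0$. There is $c>0$, depending only on $h$ and the block size, with the following property. For every $N\ge1$ and all independent arrays $X^1,\dots,X^K$ with uniform rows such that $X^1$ and $X^2$ have the same law,*
$$
\mathbb E\min(\mathcal E_N^2,1)\ge\frac cN .
$$
*In particular, $\mathbb E|\mathcal E_N|^p\ge c/N$ for every $0<p\le2$.*

*Proof.* Write $\Delta=\Delta(h)$, and let $\mathsf P$ be the common law of $X^1$ and $X^2$.

**Step 1: truncation.** For $M\ge1$, let $F$ be the set of arrays $X$ with $N^{-1}\sum_iW(X_i)\le M$. Markov's inequality gives $\mathbb P(X^k\notin F)\le\|W\|_1/M$. Define
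$$
Q(X,Y)=\mathbf 1_F(X)\,\mathbf 1_F(Y)\;
\mathbb E\Big[\mathcal E_N(X,Y,X^3,\dots,X^K)\prod_{k\ge3}\mathbf 1_F(X^k)\Big].
$$
When all blocks lie in $F$, we have $|\mathcal E_N|\le KM$. Jensen's inequality then gives
$$
\|Q\|_{L^2(\mathsf P\otimes\mathsf P)}^2\le(KM)^2\,\mathbb E\min(\mathcal E_N^2,1). \tag{7}
$$

Put $H_i=h(X_i^1,X_i^1,X_i^3,\dots,X_i^K)-I(h)$. Each $H_i$ is integrable with mean $\Delta$. Its law does not depend on $i$, $N$ or the generators. We have
$$
\mathbb E\,Q(X^1,X^1)=\frac1N\sum_i\mathbb E[H_i\mathbf 1_\Omega],
$$
where $\Omega$ is the event that $X^1,X^3,\dots,X^K$ all lie in $F$.

Since $\mathbb P(\Omega^c)\le K\|W\|_1/M$, we can fix $M$, independently of $N$ and the generators, so that $\mathbb E[|H_i|\mathbf 1_{\Omega^c}]\le|\Delta|/4$. Thus
$$
|\mathbb E\,Q(X^1,X^1)|\ge\tfrac34|\Delta|. \tag{8}
$$

**Step 2: expansion of the kernel.** Define elements of $L^2(\mathsf P)$ by
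$$
a_{n,i}(X)=\mathbf 1_F(X)\,\psi_{n,1}(X_i),\qquad
b_{n,i}(Y)=\frac{\mathbf 1_F(Y)\,\psi_{n,2}(Y_i)}N\prod_{k\ge3}\mathbb E\big[\mathbf 1_F(X^k)\psi_{n,k}(X_i^k)\big].
$$
Because the rows are uniform, $\|a_{n,i}\|\,\|b_{n,i}\|\le w_n/N$. By (6),
$$
Q=\sum_{n,i}a_{n,i}\otimes b_{n,i}\quad\text{in }L^2(\mathsf P\otimes\mathsf P).
$$
Identity (6) also holds on the set $x^1=x^2$. By Cauchy–Schwarz, its $n$th term has $L^1$ norm at most $w_n$ there. Fubini's theorem therefore gives
$$
\mathbb E\,Q(X^1,X^1)=\sum_{n,i}\langle a_{n,i},b_{n,i}\rangle. \tag{9}
$$

**Step 3: trace against rank.** Choose $r\geq1$ with $\sum_{n>r}w_n\le|\Delta|/4$. Let $\Pi$ be the orthogonal projection onto the span of the $a_{n,i}$ with $n\le r$. Let $\xi_1,\dots,\xi_q$ be an orthonormal basis of that span, so $q\le rN$. Then
$$
\Big|\sum_{n,i}\langle\Pi a_{n,i},b_{n,i}\rangle\Big|
=\Big|\Big\langle Q,\sum_{j=1}^q\xi_j\otimes\xi_j\Big\rangle\Big|
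\le\sqrt{rN}\,\|Q\|.
$$
The remainder involves only indices $n>r$:
$$
\Big|\sum_{n,i}\langle a_{n,i}-\Pi a_{n,i},b_{n,i}\rangle\Big|\le\sum_{n>r}w_n\le\tfrac14|\Delta|.
$$
With (8) and (9), these bounds give $\sqrt{rN}\,\|Q\|\ge|\Delta|/2$. By (7), the first claim holds with $c=\Delta^2/(4rK^2M^2)$. The second follows from $|x|^p\ge\min(x^2,1)$. ∎

**Remark 4.4** (A shared seed does not help). Suppose that the blocks are i.i.d. conditionally on a common seed $\Theta$, and that every concatenated row is uniform on $(0,1)^D$. For bounded $\psi$,
$$
\mathbb E\big[\mathbb E[\psi(X_i^1)\mid\Theta]^2\big]=\mathbb E[\psi(X_i^1)\psi(X_i^2)]=\Big(\int\psi\Big)^2 .
$$
Hence $\mathbb E[\psi(X_i^1)\mid\Theta]=\int\psi$ almost surely. Taking indicators of rational boxes shows that the rows are conditionally uniform. Theorem 4.3 then applies conditionally on $\Theta$, with the same $c$.

### 4.3 Error analysis of the three row orders

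**Lemma 4.5.** *Let Assumption 4.2 hold and fix $t$. If a subspace $\Lambda$ misses $L_\ell$ for $0<|\ell|\le m-t$, then $V(\Lambda)=O(N^{-2\kappa+\varepsilon})$ for every $\varepsilon>0$. In particular, the Pascal order has RMSE $O(N^{-\kappa+\varepsilon})$.*

*Proof.* We may assume $m\ge t$. Let $Y_\ell$ be the space of $\omega$ with at most $\ell_j$ digits in coordinate $j$. It has dimension $|\ell|$ and contains $L_\ell$.

If $|\ell|>m-t$, choose $\ell'\le\ell$ with $|\ell'|=m-t$. Since $\Lambda\cap Y_{\ell'}=\{0\}$, the space $\Lambda\cap Y_\ell$ has dimension at most $|\ell|-m+t$. Therefore
$$
V(\Lambda)\le2^{D+t-m}\sum_{|\ell|>m-t}\sigma_\ell^2=O\big(m^{D-1}N^{-1-2\beta}\big).
$$
Take $\beta$ close to $\kappa-\frac12$. The last claim follows from Theorems 2.1 and 3.1. ∎

From now on, write $\omega=(\omega^1,\dots,\omega^K)$ with $\omega^k\in\mathbb N_0^s$. Let $\Gamma_m$ be the dual of the first $2^m$ Sobol' points in dimension $s$.

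**Theorem 4.6** (Variance floor for the aligned order). *Let Assumption 4.1 hold. For the aligned order, $\mathbb E\,\mathcal E_N^2$ is nonincreasing in $m$ and converges to*
$$
V(\Lambda_\infty),\qquad\Lambda_\infty=\{\omega:\ \omega^1\oplus\dots\oplus\omega^K=0\}.
$$
*If $\Delta(h)\ne0$, this limit is positive.*

*Proof.* The dual of the aligned design is $\{\omega:\bigoplus_k\omega^k\in\Gamma_m\}$. The spaces $\Gamma_m$ decrease with $m$. Their intersection is $\{0\}$, because a nonzero member of $\Gamma_m$ has more than $m-t_\star$ digits in total. Theorem 2.1 and dominated convergence give the first claim.

Apply Parseval's identity to each term of (6) on the set $x^1=x^2$. The resulting double series converges absolutely, and it gives
$$
\Delta(h)=\sum_{\zeta\in\mathbb N_0^s\setminus\{0\}}\widehat h(\zeta,\zeta,0,\dots,0).
$$
If $\Delta(h)\ne0$, one of these coefficients is nonzero. Its index lies in $\Lambda_\infty$, so the corresponding term of $V(\Lambda_\infty)$ is positive. ∎

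**Theorem 4.7** (The barrier is attained). *Let Assumption 4.2 hold and let $1/\kappa<p\le2$. For the random linear order and $m\ge1$,*
$$
\mathbb E|\mathcal E_N|^p\le C_p/N .
$$

*Proof.* Put $y_k(\omega)=\sum_j(\vec\omega^{\,k}_j)^\top C_j\in\mathbb F_2^m$. Given the matrices $A_k$, the dual is
$$
\Lambda=\Big\{\omega:\ \sum_ky_k(\omega)A_k=0\Big\}.
$$
It always contains $\Lambda_0=\Gamma_m\times\dots\times\Gamma_m$. Lemma 4.5 with $t=t_\star$ gives $V(\Lambda_0)=O(N^{-2\kappa+\varepsilon})$.

If $\omega\notin\Lambda_0$, some $y_k(\omega)$ is nonzero. Then $y_k(\omega)A_k$ is uniform on the $N-1$ nonzero vectors and independent of the other summands. Hence $\mathbb P(\omega\in\Lambda)\le1/(N-1)$. The counts $Z_\ell=|(\Lambda\setminus\Lambda_0)\cap L_\ell|$ thus satisfy $\mathbb EZ_\ell\le|L_\ell|/(N-1)$.

Since $Z_\ell$ is an integer, $Z_\ell^{p/2}\le Z_\ell$. Jensen's inequality over the scrambles and subadditivity of $x\mapsto x^{p/2}$ now give
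$$
\mathbb E|\mathcal E_N|^p\le\mathbb E\,V(\Lambda)^{p/2}
\le V(\Lambda_0)^{p/2}+\frac1{N-1}\sum_{\ell\ne0}\sigma_\ell^p\,|L_\ell|^{1-p/2}. \tag{10}
$$
The first term is $O(1/N)$ because $p\kappa>1$. For the second, choose $\beta<\kappa-\frac12$ with $p(\beta+\frac12)>1$. The series is then at most
$$
C\sum_\ell2^{|\ell|(1-p(\beta+1/2))}<\infty.\qquad∎
$$

**Remark 4.8.** Markov's inequality with $p$ near $1/\kappa$ shows that the random linear order has $|\mathcal E_N|\le N^{-\kappa+\varepsilon}$ with probability tending to one. When Theorem 4.3 applies, its RMSE is nevertheless of order $N^{-1/2}$, so rare draws dominate the variance. Pan and Owen (2023) exploit a similar effect for linear scrambling by taking medians. Theorem 4.3 concerns sample averages and does not cover such medians.

## 5 Verification for the diffusion transport map

### 5.1 Setup and assumptions

**Assumption 5.1.**

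1. Each $v_i$ is $C^{d+1}$ and is bounded together with its derivatives up to that order. Also, $\eta\operatorname{Lip}(v_i)<1$.
2. The integrand $f$ is $C^d$, and $|\partial^\lambda f(x)|\le C_Be^{B|x|^2}$ for all $|\lambda|\le d$ and $B>0$.
3. In the IS case, $\pi$ is $C^d$, and there is $\alpha\ge\frac12$ with $|\partial^\lambda\pi(x)|\le C_Be^{(B-\alpha)|x|^2}$ for all $|\lambda|\le d$ and $B>0$.

These hypotheses follow those of Chen and Yu, with two points made explicit. The step-size condition makes the transport a diffeomorphism, as their change of variables requires. Their general theorem also needs
$$
|\widetilde\tau_j(G(u))|^2\ge C_5\,|\ln\min(u_j,1-u_j)|-C'\qquad\text{with }C_5>1/\alpha.
$$
A bounded field permits only $C_5\le2$, so $\alpha\ge\frac12$ covers the range in which that argument applies.

Put $a=\alpha-\frac12$ in the IS case and $a=0$ in the transport-only case. Define
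$$
\kappa=\min\big(1+2a,\tfrac32\big)\ge1 . \tag{11}
$$

### 5.2 An auxiliary bound in latent space

**Lemma 5.2.** *The map $\widetilde\tau$ is a diffeomorphism. Either integrand $g$ in (2) is $C^d$, and*
$$
|\partial^\lambda g(z)|\le C_Be^{(B-a)|z|^2}\qquad(|\lambda|\le d,\ B>0).
$$

*Proof.* Each Euler step is the identity plus a strict contraction. It is therefore a diffeomorphism with positive Jacobian determinant.

By the chain rule, $\widetilde\tau(z)-z$ and its derivatives up to order $d+1$ are bounded. Hence $\det J_{\widetilde\tau}$ is bounded together with its derivatives up to order $d$, and $|\widetilde\tau(z)|^2=|z|^2+O(1+|z|)$. The derivatives of $1/\phi_d$ are polynomials times $e^{|z|^2/2}$. Apply the product and chain rules to (2), and absorb polynomial factors and $e^{C|z|}$ into $e^{B|z|^2}$. ∎

### 5.3 Expansion and decay verification

**Proposition 5.3.** *Under Assumption 5.1, $h$ satisfies Assumption 4.1.*

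*Proof.* Choose a smooth $\chi$, compactly supported in $(-1,1)^d$, with $\sum_{b\in\mathbb Z^d}\chi(z-b)=1$. Regard $\chi(\cdot-b)g$ as a periodic function on the cube $\square_b=b+[-1,1)^d$. By Lemma 5.2, its $C^d$ norm is at most $Ce^{|b|^2/8}$.

The series $\sum_{\xi\in\mathbb Z^d}(1+|\xi|)^{-2d}$ converges. Cauchy–Schwarz and Parseval therefore bound the $\ell^1$ norm of the Fourier coefficients by $Ce^{|b|^2/8}$. In particular, the Fourier series converges absolutely to the function at every point of $\square_b$.

Write each series in products of sines and cosines, multiply by $\mathbf 1_{\square_b}$, and sum over $b$. This represents $g$ everywhere as a countable sum of products of univariate functions.

The square root of the Gaussian measure of $\square_b$ is at most $Ce^{-|b|^2/5}$. The Gaussian $L^2$ norms of all the terms thus sum to at most
$$
C\sum_be^{|b|^2/8-|b|^2/5}<\infty .
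$$
Substitute $z=G(u)$, group the factors by block, and add the constant term $-I(h)$. This proves (6).

Finally, writing $z^k=G(x^k)$, we have $|g(z)|\le Ce^{|z|^2/(4K)}\le C\sum_ke^{|z^k|^2/4}$. So we may take $W(x)=C'e^{|G(x)|^2/4}$, which is integrable. ∎

**Proposition 5.4.** *Under Assumption 5.1, $h$ satisfies Assumption 4.2 with $\kappa$ as in (11).*

The proof is in Appendix A. Decay estimates of this kind, and the resulting rates for unblocked nets, are known (Y. Liu 2024; see also Ouyang, Wang and He 2024).

### 5.4 Diagonal defect verification

**Proposition 5.5.** *Fix the transport and, in the IS case, the target. Then $f\mapsto\Delta(h)$ is a nonzero linear functional on the vector space of $f$ allowed by Assumption 5.1.*

*Proof.* Linearity is clear from (2) and (3). Let $Z\subset\mathbb R^d$ be the proper subspace on which each coordinate of the second block equals the corresponding coordinate of the first. Since $\widetilde\tau$ is a homeomorphism, $\widetilde\tau(Z)$ is closed and nowhere dense.

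Choose a ball disjoint from $\widetilde\tau(Z)$. In the IS case, choose it inside the open set $\{\pi>0\}$. Let $f\ge0$ be a nonzero smooth function supported in this ball. Then $g=0$ on $Z$ and $I(h)>0$, so $\Delta(h)=-I(h)\ne0$. ∎

### 5.5 Putting everything together

**Theorem 5.6** (Rates for blocked diffusion RQMC). *Let Assumption 5.1 hold, let $s<d$, and let $N=2^m$ with $m\ge1$. Take either integrand in (2), with $\kappa$ as in (11). In parts 1 and 2, assume that $f$ lies outside the hyperplane $\{\Delta(h)=0\}$.*

1. *For aligned Sobol' blocks, the RMSE is bounded below by a positive constant.*
2. *For $1/\kappa<p\le2$, the infimum over all block generators, used with i.i.d. blocks, satisfies*
$$
\inf\big(\mathbb E|\mathcal E_N|^p\big)^{1/p}=\Theta(N^{-1/p}).
$$
*The lower bound holds for all $0<p\le2$. The random linear order gives the upper bound.*
3. *For Sobol' blocks in Pascal order, the RMSE is $O(N^{-\kappa+\varepsilon})$ for every $\varepsilon>0$.*

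*Proof.* Propositions 5.3 and 5.4 supply the assumptions of Section 4. Proposition 5.5 shows that the exceptional set is a hyperplane. Part 1 is Theorem 4.6, part 2 combines Theorems 4.3 and 4.7, and part 3 is Lemma 4.5. ∎

The blocks in part 3 are independent but have different laws, which is why Theorem 4.3 does not apply to them.

## 6 Examples

### 6.1 Gaussian and Gaussian-mixture targets

**A Gaussian covariance.** For the Ornstein–Uhlenbeck diffusion and $\pi=\phi_d$, the exact probability-flow field is zero. Take $f(x)=x_1x_{s+1}$. Both integrands in (2) equal $z_1z_{s+1}$, and plain MC has mean squared error $1/N$.

For any block generator, let $Z_i$ be the first Gaussian coordinate of row $i$. With i.i.d. blocks,
$$
\mathbb E\,\mathcal E_N^2=\frac1{N^2}\sum_{i,i'}\big(\mathbb E[Z_iZ_{i'}]\big)^2\ge\frac1N .
$$
Here no generator improves even on the MC constant.

For aligned Sobol' blocks, take the Walsh index with ones in positions $1$ and $s+1$ and zeros elsewhere. It lies in $\Lambda_\infty$ and is the only member of its set $L_\ell$. Its coefficient is $(\mathbb E|Z_1|)^2>0.63$. The RMSE therefore exceeds $0.63$ for every $N=2^m$.

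**The mixture benchmark.** Let $\pi=\frac12\mathcal N(3\mathbf 1,I)+\frac12\mathcal N(-3\mathbf 1,I)$ and $f(x)=|x|^2$. Chen and Yu use this example with $d=2$ and a learned score. We allow any $d>s$, and use the transport-only integrand with the exact Ornstein–Uhlenbeck score.

The fields are $v_i(x)=-\mathbf m_i\tanh(\mathbf m_i\cdot x)$, where each $\mathbf m_i$ is a positive multiple of $\mathbf 1$. They satisfy Assumption 5.1 for small $\eta$.

The transport changes only the component $\xi=\mathbf 1\cdot z/\sqrt d$. It sends $\xi$ to $\xi+b(\xi)$, where $b$ is odd and strictly increasing. Thus
$$
g_{\rm tr}(z)=|z|^2+\rho(\xi),\qquad\rho(\xi)=2\xi b(\xi)+b(\xi)^2,
$$
and $\rho$ is strictly increasing in $|\xi|$.

Copying the first block into the second leaves $\mathbb E|z|^2$ unchanged. It raises the variance of the centered normal variable $\xi$ from $1$ to $1+2\min(s,d-s)/d$. Hence $\Delta(h)>0$, and all parts of Theorem 5.6 apply.

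### 6.2 The 40,960-dimensional design

Our results do not contradict the variance reductions that Chen and Yu measured at $N=256$. The floor in Theorem 4.6 involves only interactions that pair coordinate $j$ with coordinate $21{,}201+j$, and these may be weak in their model. We have not evaluated $\Delta$ for their trained network.

The table of Joe and Kuo (2008) has degrees up to 18, so two blocks require $R=32$. The Pascal order is then the identity for $N\le2^{32}$, and its guarantee is purely asymptotic.

At practical sizes, the relevant repair is the random linear order. It needs no additional network evaluations, and (10) with $p=2$ gives
$$
\mathbb E\,\mathcal E_N^2\le V(\Lambda_0)+\frac{\operatorname{Var}(h)}{N-1}.
$$
Here $V(\Lambda_0)$ is the variance of the rule that uses all $N^K$ combinations of rows. This is the same type of guarantee as for Latin supercube sampling.

## 7 Conclusions

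Under Assumption 5.1, and for all integrands outside one hyperplane, the near-$1/N$ RMSE of diffusion RQMC cannot be obtained by averaging over i.i.d. blocks from any generator with uniform rows. Aligned Sobol' blocks have a positive variance floor. The best i.i.d. blocks have $L^p$ error of exact order $N^{-1/p}$ for $1/\kappa<p\le2$. The same Sobol' points, listed in block-specific deterministic orders, form a digital sequence in the full dimension and recover the rate.

Two questions remain open. One is whether reordering can achieve $t=O(D\log D)$, the order for a true $D$-dimensional Sobol' sequence. The other is which integrands with zero diagonal defect allow i.i.d. blocks to beat the MC rate.

## Appendix A: Proof of the Walsh Decay Result

Fix $\beta\in(0,\kappa-\frac12)$ and put $\gamma=\beta-\frac12$. Then $-\frac12<\gamma<\min(2a,\frac12)$. If $\ell_j>0$ in a coordinate that $h$ ignores, then $\sigma_\ell=0$. We may therefore work in the first $d$ coordinates.

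**Step 1: boundary growth.** Write $\delta(u)=\min(u,1-u)$ and $z=\Phi^{-1}(u)$. The Gaussian tail satisfies $\delta(u)\le e^{-z^2/2}$, and $\ln\delta(u)\sim-z^2/2$ as $|z|\to\infty$.

The first fact gives $(\Phi^{-1})'(u)\le C/\delta(u)$. The second gives $e^{(B-a)z^2}\le C\delta(u)^\gamma$ whenever $0<B<a-\gamma/2$. By Lemma 5.2, for every $J\subseteq\{1,\dots,d\}$, the mixed derivative taken once in each coordinate of $J$ satisfies
$$
|\partial^Jh(u)|\le C\prod_{j=1}^d\delta(u_j)^{\gamma-\mathbf 1\{j\in J\}}. \tag{12}
$$

**Step 2: Haar coefficients.** For $\ell_j\ge1$, the Walsh functions whose index has $\ell_j$ digits span the same space as the Haar functions on dyadic intervals of length $2^{1-\ell_j}$. Hence $\sigma_\ell^2$ is the sum of the squared coefficients of $h$ against the corresponding normalized tensor Haar functions.

Let $J=\{j:\ell_j>0\}$, and consider the coefficient attached to intervals $(I_j)_{j\in J}$. The primitive of the normalized Haar function on $I$ has modulus $|I|^{-1/2}\operatorname{dist}(u,\partial I)$ on $I$.

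Integrate by parts once in each $j\in J$. The boundary terms vanish at interior endpoints. At $0$ and $1$ they are $O(\delta^{\gamma+1})$, so they vanish there too. The coordinates outside $J$ contribute the finite factor $\int\delta^\gamma$. By (12), the coefficient has modulus at most
$$
C\prod_{j\in J}|I_j|^{-1/2}\int_{I_j}\delta(u)^{\gamma-1}\operatorname{dist}(u,\partial I_j)\,du .
$$

**Step 3: summation.** Suppose that $I$ is the $i$th interval of its length, counted from the nearer end of $(0,1)$. Its factor in the last product is at most $C|I|^{\gamma+1/2}i^{\gamma-1}$. For $i=1$, this follows from $\operatorname{dist}(u,\partial I)\le\delta(u)$. For $i\ge2$, it follows from $\delta(u)\ge i|I|/2$ on $I$.

Each value of $i$ occurs at most twice, and $\sum_ii^{2\gamma-2}<\infty$. Squaring and summing gives
$$
\sigma_\ell^2\le C\prod_{j\in J}2^{-(2\gamma+1)\ell_j}=C\,2^{-2\beta|\ell|}.\qquad∎
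$$
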